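# Online Learning over Dynamic Graphs from Accumulated and Unsynchronized Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed proximal gradient methods track the minimizer of a time-varying, strongly convex, composite loss with dynamic regret nearly linear in its path length $C_T$. They rely on all nodes sampling the loss of the same time slot. We ask what is achievable when each node instead reads, at times of its own, the loss accumulated since its previous readout. If readouts are at most $S\ge2$ slots apart and information crosses the network in $H\ge S$ slots, the dimension-free minimax regret over $T$ slots is
$$\Theta\big(\min\{T,\ H(1+C_T)+H^{1/2}(ST)^{1/4}C_T^{3/4}\}\big).$$
The algorithm needs neither $T$ nor $C_T$. The lower bound holds even for simultaneous readouts, so adding up consecutive losses can be polynomially worse than discarding all but one of them. For dynamic sparse recovery, simultaneous readouts allow regret linear in $C_T$, but an offset of a single slot changes the optimal rate to $T^{1/7}C_T^{6/7}$.

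**Index Terms:** Dynamic regret, distributed optimization, asynchronous sampling, minimax rates, sparse signal recovery.

## I. Introduction

Sensor networks, metering systems and robot teams must estimate drifting quantities from data that no single node holds. A standard model asks the nodes to track the minimizer of an average of private, smooth, strongly convex losses plus a common regularizer. Dixit, Bedi and Rajawat [1] gave a distributed proximal online gradient descent (DP-OGD) algorithm for dynamic graphs with regret $\mathcal O(\log T\,(1+C_T))$. Only the path length $C_T$ of the *global* minimizer appears, and the private losses may change arbitrarily. This is possible because DP-OGD works on snapshots: all nodes record their losses in the same slot and discard those that arrive while they communicate.

We ask what remains of this guarantee without the common snapshot. Energy meters, cameras and packet counters integrate between readouts, and the readouts of different nodes need not coincide. Accumulation might be expected to help, since nothing is discarded. We show that it costs a polynomial factor, and we determine that factor.

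With per-slot feedback, a single learner attains $\mathcal O(1+C_T)$ [2], [3]. Distributed guarantees include an $\mathcal O(\sqrt{T(1+C_T)})$ bound for convex losses [4], a linear bound with an additional gradient-variation term [5], and a linear bound with logarithmically many consensus steps per slot [6]. All of these observe the losses of common slots. The closest work on unsynchronized sampling is by Behrendt, Bell and Hale [7]. They track quadratic programs whose coefficients are Lipschitz in time to within an error ball, a guarantee that does not yield sublinear regret. Aggregated feedback has been studied for stochastic bandits [8].

For strongly convex losses, the best general tool is the $\tilde{\mathcal O}(T^{1/3}P^{2/3})$ regret bound against arbitrary comparators of path length $P$ [9], which is now dimension-free [10]. It can be applied to simultaneous accumulated readouts and gives $\tilde{\mathcal O}(1+T^{1/3}C_T^{2/3})$ for fixed $H$. Our rate is polynomially smaller in $T/C_T$, requires no simultaneity, and is optimal.

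Several ingredients are borrowed. The algorithm uses a total-variation penalized fit [11], data-driven restarts in the spirit of [12], and online gradient descent [13]. The optimal value of the fit serves as a work function, as in convex body chasing [14]. The lower bounds reveal a hidden point one coordinate at a time, following [15] and, for strongly convex costs, [16]. The restart rule, the shrinkage rule for the $\ell_1$ penalty and the constructions that conceal the hidden point from the readouts are, to our knowledge, new.

In summary, the contributions are (a) the minimax regret under accumulated readouts, tight in $T$, $C_T$, $S$ and $H$, and (b) the optimal exponents for dynamic sparse recovery. Table I collects the rates. Sec. II formulates the problem, Sec. III presents the algorithm, and Sec. IV gives the upper and lower bounds. Sec. V treats sparse recovery and Sec. VI concludes.

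*Notation:* $\|\cdot\|$ is the Euclidean norm, $x[\nu]$ is a coordinate, and $x_+$ is the positive part. The vectors $\mathbf 1$, $\mathbf 1_{J}$ and $\mathbf 1_\nu$ indicate all coordinates, a set $J$, and one coordinate. The symbols $\lesssim$ and $\mathcal O$ hide constants that depend only on $\mu,L,M$ of Sec. IV-B.

**Table I.** Dimension-free regret for fixed $S\ge 2$ and $H$, with $1\le C_T\le T$.

| Feedback | Problem class | Simultaneous | Staggered |
|---|---|---|---|
| Snapshots | general | $\tilde{\mathcal O}(C_T)$ [1] | $\Theta(T)$ |
| Accumulated | general | $\Theta(T^{1/4}C_T^{3/4})$ | $\Theta(T^{1/4}C_T^{3/4})$ |
| Accumulated | cube constraint | $\mathcal O(C_T)$ | $\Theta(T^{1/4}C_T^{3/4})$ |
| Accumulated | $\ell_1$ penalty | $\mathcal O(C_T)$ | $\Theta(T^{1/7}C_T^{6/7})$ |
| Accumulated | smooth, interior minimizers | $\mathcal O(C_T)$ | $\mathcal O(C_T)$ |

## II. Problem Formulation

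Nodes $1,\dots,N$ communicate over time-varying graphs $\mathcal G_t$. Given a closed convex set $\mathcal X\subset\mathbb R^n$, they track
$$x_t^\star=\arg\min_{x\in\mathcal X}\ell_t(x),\qquad \ell_t=f_t+h_t,\qquad f_t=\frac1N\sum_{i=1}^Nf_t^i. \tag{1}$$
Node $i$ plays $x_t^i\in\mathcal X$ in slot $t$. With $c_t(x)=\ell_t(x)-\ell_t(x_t^\star)$, the regret and path length are, as in [1],
$$\mathbf{Reg}_T=\frac1N\sum_{t=1}^T\sum_{i=1}^Nc_t(x_t^i),\qquad C_T=\sum_{t=2}^T\|x_t^\star-x_{t-1}^\star\|. \tag{2}$$

In each slot the nodes act, then observe, and then communicate. They share the slot counter, and all of them observe $h_t$. Node $i$ has prescribed readout times $t_1^i<t_2^i<\cdots$, and we put $t_0^i=0$. At $t=t_k^i$ it receives only the function
$$\phi_t^i=\sum_{t_{k-1}^i<\tau\le t_k^i}f_\tau^i. \tag{3}$$
At other times we set $\phi_t^i=0$. Under *snapshot* feedback, the node would instead receive $f_t^i$ at its readout times.

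Readouts are at most $S$ slots apart. Time is divided into *frames* of $H$ slots, each long enough to flood a message through the network. We use flooding in order to separate the effect of sampling from that of inexact consensus.

## III. Proposed Distributed Algorithm

### A. Motivation

A single readout may say little about any one loss. However, the readouts in a window add up to the losses in that window, except for $\mathcal O(S)$ boundary terms. If all gradients are taken at one point, the error in evaluating a *path* is therefore at most $\mathcal O(S)$ times its length. A penalty on length absorbs this error.

The algorithm holds an anchor point fixed and fits a penalized path to the readouts. It moves the anchor once the fitted displacement exceeds the resolution of the window. In the meantime, the fitted length sets the radius and step size of a local gradient method.

### B. The Anchored Path-Fitting Algorithm

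Frame $k$ has an *anchor* $y_k$ and a *candidate* $x_k$, both computed from the data of earlier frames. The data of frame $k$ are its regularizers and the vectors
$$v_t=\frac1N\sum_{i=1}^N\nabla\phi_t^i(y_k). \tag{4}$$
The summands are flooded during frame $k+1$. Thus every node knows $(y_k,x_k)$ at the end of frame $k$, and all nodes play $x_k$ throughout frame $k+1$. Initially $x_0=x_1=y_1$ is a common point of $\mathcal X$.

An *epoch* is a run of frames with a common anchor $y$. Within an epoch, slots and frames are numbered from its start. Put $\kappa=L/\mu$, $\sigma=2SM$, and
$$\hat q_t(x)=\langle v_t,x-y\rangle+\tfrac L2\|x-y\|^2+h_t(x). \tag{5}$$
For a path $u$, let $\operatorname{len}(u)=\sum_t\|u_t-u_{t-1}\|$, where $u_0=y$.

**Algorithm 1 (one epoch).** Set $R_0=0$. For frames $j=1,2,\dots$:

1. *Radius.* Let $r$ be the smallest number in $\{0\}\cup\{2^l:l\in\mathbb Z\}$ with $r\ge R_{j-1}$. A maximal run of frames of the epoch with the same radius is a *phase*.
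2. *Candidate.* In the first frame of a phase, set $x_j=y$. Otherwise let $x_j$ be the projection of $x_{j-1}-\eta d_{j-1}$ onto $\{x\in\mathcal X:\|x-y\|\le r\}$. Here $\eta=r^{3/2}\sqrt{H/S}$, and $d_{j-1}$ is a subgradient at $x_{j-1}$ of the average of $\hat q_t$ over frame $j-1$.
3. *Fit.* Compute
$$u^j=\arg\min_{u\in\mathcal X^{jH}}\ \sum_{t\le jH}\hat q_t(u_t)+2\sigma\operatorname{len}(u), \tag{6}$$
and set $R_j=\max\{R_{j-1},\operatorname{len}(u^j)\}$.
4. *Restart.* If
$$jH\,R_j\ge108\kappa^2\sigma/L, \tag{7}$$
end the epoch. The next anchor $y^+$ is the average of the points of $u^j$.

Each node evaluates one gradient per readout and solves one convex program per frame.

## IV. Performance Analysis

### A. Preliminaries

We may assume that $H$ divides $T$. For $T<H$ the upper bounds below are trivial, and otherwise repeating the last losses at most doubles $T$. Since $c_t$ is $2M$-Lipschitz on $\mathcal X$,
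$$\mathbf{Reg}_T\le\sum_k\sum_{t\in\text{frame }k}c_t(x_k)+2MH\sum_k\|x_k-x_{k-1}\|. \tag{8}$$

Fix an epoch and define
$$q_t(x)=f_t(y)+\langle\nabla f_t(y),x-y\rangle+\tfrac L2\|x-y\|^2+h_t(x)-\ell_t(x_t^\star).$$
Smoothness and strong convexity give, on $\mathcal X$,
$$\tfrac\mu2\|x-x_t^\star\|^2\le c_t(x)\le q_t(x)\le c_t(x)+\tfrac{L-\mu}2\|x-y\|^2. \tag{9}$$
Adding constants to $\hat q_t$ does not change the algorithm. We therefore take $\hat q_t(x)=q_t(x)+\langle\varepsilon_t,x-y\rangle$, where $\varepsilon_t=v_t-\nabla f_t(y)$.

Let $I$ be an interval of slots in the epoch. The readouts of a node in $I$ include fewer than $S$ losses from before $I$ and omit fewer than $S$ losses from $I$. Hence
$$\Big\|\sum_{t\in I}\varepsilon_t\Big\|\le\sigma,\qquad\Big|\sum_{t\in I}\langle\varepsilon_t,u_t-y\rangle\Big|\le\sigma\operatorname{len}(u). \tag{10}$$
The second inequality follows from the first by writing $u_t-y$ as a sum of increments.

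### B. Assumptions

**Assumption 1.** Each $f_t^i$ is $L$-smooth and $\mu$-strongly convex on $\mathbb R^n$.

**Assumption 2.** We have $\|\nabla f_t^i\|\le M$ on $\mathcal X$, and each $h_t$ is convex and $M$-Lipschitz on $\mathbb R^n$.

**Assumption 3.** For all $i$ and $k$, $t_k^i-t_{k-1}^i\le S$.

**Assumption 4.** $H$ is a multiple of $S$. A message held by any node at the start of a frame can reach all nodes by the end of that frame.

Assumptions 1 and 2 correspond to those of [1] and imply $\operatorname{diam}\mathcal X\le D:=2M/\mu$. The $B$-connected graphs of [1] satisfy Assumption 4 with some $H\le NB+S$. All four assumptions are in force throughout.

### C. Regret Bounds

For an epoch, let $P$ be the path length of the minimizers from its first slot to the first slot of the next epoch, or to $T$ if there is none. Put
$$\delta=\|y-x_1^\star\|+P,\qquad A_j=\sum_{t\le jH}\|x_t^\star-y\|^2.$$
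Let $V_j$ be the optimal value in (6), with $V_0=0$. The first lemma shows that a completed epoch acts as one contracting step.

**Lemma 1.** *Consider an epoch with $K$ frames, and let $\rho=1-1/(4\kappa)$.*

*(a) For $j<K$, we have $R_j\lesssim\delta$ and $A_j+V_j\lesssim S\delta$.*

*(b) If the epoch ends by (7), then $KH\delta\gtrsim S$ and $\|y^+-y\|\le2\delta$. Moreover, $y^+$ is within $\rho\delta+P$ of the first minimizer of the next epoch.*

**Corollary 1.** *For $p\in\{1/2,\,5/7\}$,*
$$\sum_{\rm epochs}\delta\lesssim1+C_T,\qquad\sum_{\rm phases}r^p\lesssim1+(T/S)^{(1-p)/2}C_T^{(1+p)/2}.$$

Both statements are proved in Appendix A.

Next consider a phase with frames $\alpha,\dots,\beta$. Its *body* consists of the $w=\beta-\alpha$ frames before $\beta$. Its *comparator* is $u=u^{\beta-1}$, which has $\operatorname{len}(u)\le r$. If $r>0$, then $\beta\ge2$, $R_{\beta-1}>r/2$, and (7) failed at frame $\beta-1$. Therefore
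$$\max\{1,w\}\,Hr\lesssim S. \tag{11}$$
Define the cost of the comparator as
$$\Gamma=\sum_{t\in\rm body}q_t(u_t)+\sum_{t\in\text{frame }\beta}c_t(y).$$

**Lemma 2.** *The sum of $\Gamma$ over the phases of an epoch is $\mathcal O(H\delta)$.*

The number of phases does not enter this bound, which is why no logarithm appears below.

**Theorem 1.** *For every readout schedule, Algorithm 1 satisfies*
$$\mathbf{Reg}_T\lesssim\min\{T,\ H(1+C_T)+H^{1/2}(ST)^{1/4}C_T^{3/4}\}.$$
*If $h_t=0$ and $\nabla f_t(x_t^\star)=0$ for all $t$, then using the anchors as candidates gives $\mathbf{Reg}_T\lesssim H(1+C_T)$.*

Lemma 2 and Theorem 1 are proved in Appendix B.

### D. Lower Bounds

The lower bounds use two nodes, linked only in the last slot of each frame, and $\mu=L=1$, $M=8$. Node 1 is read at the multiples of $S\ge2$. In the *simultaneous* schedule, so is node 2. In the *$\Delta$-staggered* schedule, node 2 is read $\Delta$ slots earlier, where $1\le\Delta\le S/2$. Algorithms may be randomized, send unlimited messages, and know everything except the losses.

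**Theorem 2.** *Consider either the $\Delta$-staggered schedule, or the simultaneous schedule with $\Delta:=\lfloor S/2\rfloor$. For all $T$ and $C\ge0$ there is a set $\mathcal X$ on which every algorithm has an instance with $h_t=0$, $C_T\le C$ and*
$$\mathbb E\,\mathbf{Reg}_T\gtrsim\min\{T,\ H(1+C)+H^{1/2}(\Delta T)^{1/4}C^{3/4}\}.$$
*For the staggered schedule, $\mathcal X$ can be taken to be a cube.*

The proof is in Appendix C. With $\Delta=\lfloor S/2\rfloor$, the bound matches Theorem 1 in all four parameters. The next statement supplies the baselines in Table I and is proved in Appendix D. Its bound for simultaneous snapshots is the argument of [1], [3] with exact averaging.

**Proposition 1.** *(a) Suppose that every node is read at the end of every frame. Then regret $\mathcal O(H(1+C_T))$ is attainable from snapshots. It is also attainable from accumulated readouts if each $x_t^\star$ minimizes $f_t+g$ over $\mathbb R^n$ for one known, separable, closed convex function $g$.*

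*(b) With staggered snapshots, every algorithm has an instance with $C_T=0$ and $\mathbb E\,\mathbf{Reg}_T\ge T/4$.*

Thus snapshots are preferable when readouts are simultaneous, and accumulation is preferable when they are not.

## V. The Dynamic Sparse Recovery Problem

The application in [1] is the elastic net, where $f_t^i$ is a ridge-regularized least-squares loss and $h_t=\gamma\|\cdot\|_1$ with $\gamma>0$. Assumption 2 then requires $\gamma\sqrt n\le M$. As suggested in [1], we let $\mathcal X$ be a ball about the origin with every $x_t^\star$ in its interior. For simultaneous readouts, Proposition 1 gives regret $\mathcal O(H(1+C_T))$.

For arbitrary readouts, run Algorithm 1 with $S$ replaced by $H$ and with a different Step 2. Let
$$p_j[\nu]=\frac1H\sum_t\big(\gamma+\operatorname{sgn}(y[\nu])\,v_t[\nu]\big),$$
where $t$ ranges over the slots of the current phase before frame $j$, and $\operatorname{sgn}0=1$. Set
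$$x_j[\nu]=\begin{cases}0,&|y[\nu]|\le\gamma r^{6/7},\\[2pt] y[\nu]\exp\!\big(-r^{9/7}\,p_j[\nu]_+/|y[\nu]|\big),&\text{otherwise.}\end{cases} \tag{12}$$
This rule deletes the small coordinates of the anchor. It shrinks the others as evidence accumulates that they have left the support.

**Theorem 3.** *(a) In this setting, for all losses satisfying Assumptions 1 and 2, rule (12) gives*
$$\mathbf{Reg}_T\lesssim H(1+C_T)+T^{1/7}(HC_T)^{6/7}.$$

*(b) Let the schedule be $\Delta$-staggered and let $2^{16}\Delta/T\le C\le T/\Delta$. Even if the two nodes are linked in every slot, every algorithm has an elastic net instance with $C_T\le C$ and*
$$\mathbb E\,\mathbf{Reg}_T\gtrsim T^{1/7}(\Delta C)^{6/7}.$$

The proof is in Appendix E. The exponents of $T$ and $C$ match already for $\Delta=1$. The factors $H^{6/7}$ and $\Delta^{6/7}$ also match when $H=S$ and $\Delta=\lfloor S/2\rfloor$.

## VI. Conclusion

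For general composite losses, regret linear in the global path length depends on sampling a common slot. With accumulated readouts, the optimal rate is $T^{1/4}C_T^{3/4}$, and with staggered readouts it is $T^{1/7}C_T^{6/7}$ for the $\ell_1$ penalty.

These are dimension-free rates. The hard instances have dimension polynomial in $T/C$, and the rate in fixed dimension remains open. We have not optimized the dependence on $\kappa$. We also do not know whether the same rates can be reached with consensus steps and one proximal step per slot, in place of flooding and the program (6).

## Appendix A: Proof of Lemma 1 and Corollary 1

*Proof of Lemma 1.* Put $s=\sigma/L$, $\theta=108\kappa^2$ and $Z_j=\sum_{t\le jH}\|u_t^j-x_t^\star\|^2$. By (9) and (10), the objective in (6) at the path of minimizers is at most $\frac{L-\mu}2A_j+3\sigma\delta$. The same inequalities give $V_j\ge\sigma\operatorname{len}(u^j)$. The objective is $L$-strongly convex, so
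$$\sigma\operatorname{len}(u^j)+\tfrac L2Z_j\le V_j+\tfrac L2Z_j\le\tfrac{L-\mu}2A_j+3\sigma\delta. \tag{13}$$
Since $A_l\le jH\delta^2$ for all $l\le j$, it follows that
$$R_j\le\frac{jH\delta^2}{2s}+3\delta,\qquad Z_j\le(1-1/\kappa)A_j+6s\delta. \tag{14}$$

(a) For $j<K$ we have $jHR_j<\theta s$. Multiplying the first bound in (14) by $R_j$ gives $R_j^2\le\theta\delta^2/2+3\delta R_j$, so $R_j\lesssim\delta$. As $\|u_t^j-y\|\le R_j$, the triangle inequality gives
$$\sqrt{A_j}\le\sqrt{jH}\,R_j+\sqrt{Z_j}\le\sqrt{\theta sR_j}+\sqrt{1-1/\kappa}\,\sqrt{A_j}+\sqrt{6s\delta}.$$
Thus $A_j\lesssim S\delta$, and (13) gives $V_j\lesssim S\delta$.

(b) Let $z=KH\delta/s$. By (7) and (14), $108\kappa^2\le z^2/2+3z$, which forces $z\ge12\kappa$. Hence
$$\frac{Z_K}{KH}\le\Big(1-\frac1\kappa+\frac6z\Big)\delta^2\le\Big(1-\frac1{2\kappa}\Big)\delta^2\le\rho^2\delta^2.$$
By Jensen's inequality, $y^+$ is within $\rho\delta$ of the average minimizer of the epoch. That average is within $\delta$ of $y$ and within $P$ of the first minimizer of the next epoch. ∎

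*Proof of Corollary 1.* Index the epochs by $e$. We have $\delta_1\le D+P_1$ and $\delta_{e+1}\le\rho\delta_e+P_e+P_{e+1}$. Unrolling gives $\delta_e\le\rho^{e-1}D+\delta_e'$, where $\delta'_e\ge0$ and $\sum_e\delta_e'\le8\kappa C_T$. This proves the first claim.

The positive radii in an epoch are distinct powers of two. They are $\mathcal O(\min\{1,\delta_e\})$ by (11) and Lemma 1(a). The epoch therefore contributes $\mathcal O(\min\{1,\delta_e\}^p)$ to the second sum.

The last epoch and the epochs with $\delta_e'\le\rho^{e-1}D$ contribute $\mathcal O(1)$ in total. Any other epoch, of length $T_e$ slots, has $\delta_e\le2\delta_e'$ and $T_e\delta_e\gtrsim S$. Hence
$$\delta_e^p\lesssim(T_e/S)^{(1-p)/2}(\delta_e')^{(1+p)/2}.$$
Hölder's inequality completes the proof. ∎

## Appendix B: Proof of Lemma 2 and Theorem 1

*Proof of Lemma 2.* For $l\le j$, the restriction of $u^j$ to the first $l$ frames is feasible for the $l$-th fit. With (10), this gives
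$$\sum_{lH<t\le jH}q_t(u_t^j)\le V_j-V_l+\sigma R_j. \tag{15}$$
The body of a phase therefore contributes at most $V_{\beta-1}-V_{\alpha-1}+\sigma r$.

Suppose that a phase of radius $r'$ follows in the same epoch. Then $R_\beta\le r'$, and so $c_t(y)\le q_t(u_t^\beta)+2Mr'$. By (15), frame $\beta$ contributes at most $V_\beta-V_{\beta-1}+(\sigma+2MH)r'$. The last frame of the epoch contributes at most $2MH\delta$.

The values telescope to $V_{K-1}\lesssim S\delta$, and the radii sum to $\mathcal O(\delta)$. ∎

*Proof of Theorem 1.* In a phase with $r=0$, the candidates and the comparator equal $y$, so the cost is at most $\Gamma$. Let $r>0$. By (10), $\|d_j\|\le4M+LD\lesssim1$. By (11), the candidates move a total distance $\mathcal O(\eta w)=\mathcal O(\sqrt{Sr/H})$, and $Hr\lesssim\sqrt{HSr}$.

Let $\bar u_j$ be the first point of the comparator in frame $j$ of the body. These points lie in the projection set and form a path from $y$ of length at most $r$. Nonexpansiveness of the projection gives
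$$2\eta\langle d_j,x_j-\bar u_j\rangle\le\|x_j-\bar u_j\|^2-\|x_{j+1}-\bar u_j\|^2+\eta^2\|d_j\|^2.$$
Replacing $\bar u_j$ by $\bar u_{j+1}$ changes a squared distance by at most $4r\|\bar u_{j+1}-\bar u_j\|$. Summing over the body,
$$\sum_j\sum_{t\in\text{frame }j}\big(\hat q_t(x_j)-\hat q_t(\bar u_j)\big)\lesssim H\Big(\frac{r^2}\eta+\eta w\Big)\lesssim\sqrt{HSr}.$$

By (10), replacing $\hat q_t$ by $q_t$ costs $\mathcal O(S\sqrt{Sr/H}+Sr)$. Replacing $\bar u_j$ by $u_t$ costs $\mathcal O(Hr)$, since $q_t$ is $\mathcal O(1)$-Lipschitz on $\mathcal X$. In the last frame, $c_t(x_\beta)\le c_t(y)+2Mr$. Using $c_t\le q_t$, the phase contributes at most $\Gamma+\mathcal O(\sqrt{HSr})$ to (8), including its movement and the return to $y$.

Each change of anchor adds $\mathcal O(H\delta)$. Lemma 2 now gives
$$\mathbf{Reg}_T\lesssim H\sum_{\rm epochs}\delta+\sqrt{HS}\sum_{\rm phases}\sqrt r,$$
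and Corollary 1 applies with $p=1/2$. The bound $\mathcal O(T)$ follows from $c_t\le2MD$.

In the smooth case, $c_t(y)\le\frac L2\|y-x_t^\star\|^2$. An epoch then contributes $\mathcal O(A_{K-1}+H\delta)=\mathcal O(H\delta)$ to (8). ∎

## Appendix C: Proof of Theorem 2

All instances have $f_t^i(x)=\frac12\|x\|^2-\langle b_t^i,x\rangle$. When $h_t=0$, the minimizer is the projection of $b_t=(b_t^1+b_t^2)/2$ onto $\mathcal X$. We draw the instance at random in advance, with $C_T\le C$ for every outcome, so it suffices to bound the average regret. Two lemmas are needed.

**Lemma 3.** *Let the schedule be $\Delta$-staggered, and let $(d_t)$ be vectors whose partial sums have norm at most $\Delta$. There are vectors $s_t$ with $\|s_t\|\le2$ such that adding $d_t+s_t$ to $b_t^1$ and $d_t-s_t$ to $b_t^2$ changes no readout.*

*Proof.* Prescribe $\sum_{\tau\le t}s_\tau=-\sum_{\tau\le t}d_\tau$ at $t=0$ and at the readout times of node 1. Prescribe the opposite sign at those of node 2, and interpolate linearly. Consecutive prescribed times are at least $\Delta$ apart, so $\|s_t\|\le2$. The cumulative change at each node vanishes at its own readout times. ∎

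This operation adds $d_t$ to $b_t$. We call it *hiding* $(d_t)$.

**Lemma 4.** *Let $a,\gamma>0$ and $n\ge\max\{2m,4\gamma/a\}$. Draw $\nu_1,\dots,\nu_m$ uniformly without replacement from $\{1,\dots,n\}$. Put $J=\{\nu_1,\dots,\nu_m\}$ and $x^J=a(\mathbf 1-\mathbf 1_J)$. If $x$ depends only on $\nu_1,\dots,\nu_{k-1}$ and independent randomness, then*
$$\mathbb E\big[\tfrac12\|x-x^J\|^2+\gamma x[\nu_k]\big]\ge\gamma a/2.$$

*Proof.* Condition on $x$ and the first $k-1$ draws. Each of the $n'\ge n/2$ remaining indices equals $\nu_k$ with probability $1/n'$ and lies outside $J$ with probability at least $1/2$. Summing over these indices, the expectation is at least
$$\gamma a+\sum_\nu\Big[\tfrac14(x[\nu]-a)^2+\frac\gamma{n'}(x[\nu]-a)\Big]\ge\gamma a-\frac{\gamma^2}{n'}\ge\frac{\gamma a}2.\qquad∎$$

*The linear terms.* Take $\mathcal X=[0,a]$ with $a\le1$, $b_t^2=0$, and $b_t^1=\pm2$ with a uniform sign. While node 2 does not know the sign, its expected loss is nonnegative and the expected minimum is at most $-a/4$. One sign for all slots, with $a=1$, gives regret at least $\min\{T,H\}/8$ and $C_T=0$. A fresh sign in each frame, with $a=\min\{1,CH/T\}$, gives at least $\min\{T,HC\}/8$ and $C_T\le C$.

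These bounds prove the theorem if $T<H$. They also suffice if $T\ge H$ and $C<\Delta/T$, since the last term is then at most $H$. If $C>\Delta T/(4H^2)$, the last term is at most $\sqrt2HC$, and they suffice again.

*Parameters.* Assume now that $\Delta/T\le C\le\Delta T/(4H^2)$, and set
$$m=\Big\lfloor\sqrt{\tfrac{\Delta T}{4H^2C}}\Big\rfloor,\qquad E=\Big\lfloor\frac T{2mH}\Big\rfloor,\qquad a=\frac C{8E\sqrt m},\qquad n=\lceil4/a\rceil.$$
Then $m\ge1$ and $2mH\le T$, so $E\ge T/(4mH)$. Consequently,
$$am^{3/2}\le\frac\Delta{8H}\le\frac1{16},\qquad n\ge2m,\qquad a^2n\le1. \tag{16}$$

There are $E$ episodes of $2m$ frames, each with fresh draws $\nu_1,\dots,\nu_m$. Start from $b_t^1=b_t^2=a\mathbf 1$ in all $T$ slots. In frame $k\le m$ of an episode, add $-2\cdot\mathbf 1_{\nu_k}$ to $b_t^1$. We next add terms that no readout detects.

*Staggered schedule.* Let $\mathcal X=[0,2/\sqrt n]^n$. Hide $d_t=-a\mathbf 1_J$ in the first half of each episode and $d_t=a\mathbf 1_J$ in the second half. The partial sums have norm at most $Ham^{3/2}\le\Delta$, so Lemma 3 applies.

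The minimizer is $x^J$ in the first half and $a(\mathbf 1+\mathbf 1_J)$ in the second. Each episode thus adds at most $4a\sqrt m$ to $C_T$. In frame $k\le m$,
$$c_t(x)\ge\tfrac12\|x-x^J\|^2+x[\nu_k], \tag{17}$$
with equality for this construction. Also $\|x\|\le2$ and $\|b_t^i\|\le6$, so $M=8$ is valid.

*Simultaneous schedule.* Add a second variable $z\in\mathbb R^n$ and put $\omega=S/(mH)\le1$. Let $\mathcal X$ be the product of the $n$ triangles
$$x[\nu]\ge0,\qquad|z[\nu]|\le\omega(a-x[\nu]).$$
Their vertices are $(a,0)$ and $(0,\pm\omega a)$, so $\mathcal X$ lies in the unit ball.

In the first half of each episode, give both $b_t^i$ the $z$-component $\lambda_t\mathbf 1_J$. At other times this component is zero. In each readout period, let $\lambda_t=2a/\omega$ for $\lceil S/2\rceil$ slots, followed by the negative constant that makes the sum over the period vanish. No readout detects this term. Since $2a/\omega\le|\lambda_t|\le4a/\omega$, its norm is at most $1$ by (16), so $M=8$ is again valid.

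For $\lambda_t>0$, the point $(a,\lambda_t)$ projects onto the vertex $(0,\omega a)$. Indeed, the residual $(a,\lambda_t-\omega a)$ has nonpositive inner product with both edge directions $(a,-\omega a)$ and $(0,-2\omega a)$. The case $\lambda_t<0$ is symmetric. The additional term $-\mathbf 1_{\nu_k}$ in $b_t$ is an outer normal of the active constraint $x[\nu_k]\ge0$.

Hence the minimizer has $x$-component $x^J$ in the first half, and $c_t(x,z)$ satisfies (17). An episode contains fewer than $2mH/S$ sign changes, each moving the minimizer by $2\omega a\sqrt m$. Entering and leaving the first half each move it by at most $a\sqrt{2m}$. The episode adds less than $8a\sqrt m$ to $C_T$.

*Conclusion.* In both constructions $C_T\le8Ea\sqrt m=C$. The actions of node 2 in frame $k\le m$ depend only on earlier episodes, on $\nu_1,\dots,\nu_{k-1}$, and on internal randomness. By (17) and Lemma 4 with $\gamma=1$,
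$$\mathbb E\,\mathbf{Reg}_T\ge\frac{EmHa}4=\frac{HC\sqrt m}{32}\ge\frac1{64}H^{1/2}(\Delta T)^{1/4}C^{3/4}.\qquad∎$$

## Appendix D: Proof of Proposition 1

(a) Let $P_k$ be the path length within frame $k$. For snapshots, let $F_k=f_{kH}$, and let $g_k$ be $h_{kH}$ plus the indicator of $\mathcal X$. For accumulated readouts, let $F_k$ be the frame average of $f_t$, and let $g_k=g$. In both cases the network can evaluate $\nabla F_k$ exactly.

We claim that the minimizer $x_k^\sharp$ of $F_k+g_k$ is within $(1+\kappa)P_k$ of every $x_t^\star$ in the frame. This is clear for snapshots. In the other case, $-\nabla f_t(x_t^\star)\in\partial g(x_t^\star)$ for each $t$. The subdifferential of a closed convex function of one variable maps intervals to intervals. The frame average of these subgradients therefore lies in $\partial g(\tilde x)$ for some $\tilde x$ in the smallest coordinate box containing the frame's minimizers.

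By Minkowski's inequality, this box has diameter at most $P_k$. Thus $F_k+g$ has a subgradient of norm at most $LP_k$ at $\tilde x$. Strong convexity gives $\|\tilde x-x_k^\sharp\|\le\kappa P_k$, which proves the claim.

The step $z_{k+1}=\operatorname{prox}_{g_k/L}(z_k-\nabla F_k(z_k)/L)$ contracts the distance to $x_k^\sharp$ by the factor $1-1/\kappa$. Starting from $z_1\in\mathcal X$, we obtain $\sum_k\|z_k-x_k^\sharp\|\lesssim1+C_T$. Use the projections of $z_k$ onto $\mathcal X$ as candidates in (8).

(b) Use the losses of Appendix C with $\mathcal X=[0,1]$ and one uniform sign $b=\pm1$. Set $b_t^i=0$ when node $i$ is read, $b_t^i=2b$ when the other node is read, and $b_t^i=b$ otherwise. The average is always $b$, and the snapshots are independent of $b$. As in Appendix C, the expected regret is at least $1/4$ per slot. ∎

## Appendix E: Proof of Theorem 3

*Proof of (a).* Fix a phase with $r>0$. By (11), $r\lesssim1$ and $w\lesssim1/r$. Flip coordinate signs so that $y\ge0$. Write (12) as $x_j=F(p_j)$, and put $y'=F(0)$ and $G=r+\Gamma/H$. The map $F$ acts coordinatewise and is $r^{9/7}$-Lipschitz. It satisfies $0\le F\le y'$, and $\|y-y'\|\le Mr^{6/7}$. Sums over $j$ below run over the body.

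*Step 1: a fixed comparator.* Let $\pi_t=\nabla f_t(x_t^\star)+\gamma\mathbf 1$ and $\zeta_t=\nabla f_t(y)-\nabla f_t(x_t^\star)$. Optimality of $x_t^\star$ gives $\pi_t\in[0,2\gamma]^n$ and $\langle\nabla f_t(x_t^\star),x_t^\star\rangle=-\gamma\|x_t^\star\|_1$. Hence
$$c_t(x)\ge\langle\pi_t,x_+\rangle\ \text{ for all }x,\qquad c_t(x)\le\tfrac L2\|x-x_t^\star\|^2+\langle\pi_t,x\rangle\ \text{ for }x\ge0. \tag{18}$$
By (9) and $\|u_t-y\|\le r$,
$$\sum_{t\in\rm body}\|y-x_t^\star\|^2\lesssim wHr^2+\Gamma\lesssim HG. \tag{19}$$
Write $\bar\pi_j$ and $\bar\zeta_j$ for the frame averages. Then (19) gives $\sum_j\|\bar\zeta_j\|^2\lesssim G$.

Let $\mathcal S$ consist of the indices $\nu$ with $u_t[\nu]\le y[\nu]/2$ for some $t$ in the body. Each such coordinate of $u$ has variation at least $y[\nu]/2$. Minkowski's inequality therefore gives $\sum_{\nu\in\mathcal S}y[\nu]^2\le4r^2$. Let $x^\circ$ be $y'$ with the coordinates in $\mathcal S$ set to zero. Then $x^\circ\le2(u_t)_+$ throughout the body, so (18) gives
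$$\sum_j\langle\bar\pi_j,x^\circ\rangle\le2G. \tag{20}$$

*Step 2: distance to the anchor.* Define $\bar p_\alpha=0$ and $\bar p_{j+1}=\bar p_j+\bar\pi_j+\bar\zeta_j$. These increments have norm at most $2M$, and $\|p_j-\bar p_j\|\le2M$ by (10).

Every point $p$ on the polygonal path $\bar p_\alpha,\dots,\bar p_\beta$ satisfies, coordinatewise,
$$0\le y'-F(p)\le\min\Big\{y',\ r^{9/7}\sum_j\bar\pi_j\Big\}+r^{9/7}\sum_j|\bar\zeta_j|.$$
Bound the squared minimum by $y[\nu]^2$ on $\mathcal S$, and by the product of its two arguments elsewhere. With (20), this yields
$$\|y'-F(p)\|^2\lesssim r^2+r^{9/7}G+r^{18/7}wG\lesssim rG.$$
It follows that
$$\|F(p)-x^\circ\|^2\lesssim rG,\qquad\|x_j-y\|^2\lesssim r^{12/7}+rG\quad(\alpha\le j\le\beta). \tag{21}$$

*Step 3: the rule without readout errors.* Let $\bar x_j$ be the average of $F$ over the segment $[\bar p_j,\bar p_{j+1}]$. Then
$$\sum_j\langle\bar\pi_j+\bar\zeta_j,\bar x_j-x^\circ\rangle=\sum_\nu\int_0^{\bar p_\beta[\nu]}\big(F_\nu(\tau)-x^\circ[\nu]\big)\,d\tau.$$
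The integral is nonpositive for $\nu\notin\mathcal S$ and at most $r^{-9/7}y[\nu]^2$ for $\nu\in\mathcal S$. The sum is thus at most $4r^{5/7}$. By (21) and Cauchy–Schwarz, the terms containing $\bar\zeta_j$ are $\mathcal O(\sqrt{G\cdot wrG})=\mathcal O(G)$. Together with (20), this gives
$$\sum_j\langle\bar\pi_j,\bar x_j\rangle\lesssim G+r^{5/7}. \tag{22}$$

*Step 4: readout errors and delay.* In frame $j$ with $\alpha<j<\beta$, the nodes play $x_{j-1}$. For $p\in[\bar p_j,\bar p_{j+1}]$, the vector $z=p-p_{j-1}$ has norm at most $6M$.

Consider a coordinate with $y[\nu]>\gamma r^{6/7}$, and put $\xi=r^{9/7}|z[\nu]|/y[\nu]$. Then
$$F(p)[\nu]\ge e^{-\xi}x_{j-1}[\nu]\ge\tfrac12(1-\xi^2)\,x_{j-1}[\nu].$$
Since $x_{j-1}[\nu]\le y[\nu]$, we get
$$x_{j-1}[\nu]\le2F(p)[\nu]+r^{12/7}z[\nu]^2/\gamma.$$
This also holds for the deleted coordinates. Multiply by $\bar\pi_j[\nu]\in[0,2\gamma]$, sum over $\nu$, and average over $p$ to obtain
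$$\langle\bar\pi_j,x_{j-1}\rangle\le2\langle\bar\pi_j,\bar x_j\rangle+\mathcal O(r^{12/7}).$$
Combining this with (18), (19), (21) and (22), the frames $\alpha<j<\beta$ incur regret $\mathcal O(\Gamma+Hr^{5/7})$. The same bound is immediate when $r=0$.

*Step 5: summation.* Playing the anchor in the first and last frames of a phase would cost $\mathcal O(\Gamma+Hr)$. By (21), each candidate of the phase is within $\mathcal O(r^{5/7}+G)$ of its anchor. At most two of these candidates are played in the first or last frame of a phase. Each change of anchor adds $\mathcal O(H\delta)$. Lipschitz continuity and Lemma 2 therefore give
$$\mathbf{Reg}_T\lesssim H\sum_{\rm epochs}\delta+H\sum_{\rm phases}r^{5/7}.$$
Apply Corollary 1 with $p=5/7$ and $S=H$. ∎

*Proof of (b).* Use the quadratic losses of Appendix C on the ball of radius $2$. Up to a constant, they equal the elastic net losses $\|b_t^i-x/2\|^2+\frac14\|x\|^2$. One additional measurement with zero regressor makes that constant independent of $b_t^i$.

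Let $l=\lceil(T/(\Delta C))^{1/14}\rceil$, and set
$$m=l^4,\qquad n=4l^6,\qquad\gamma=n^{-1/2}=\frac1{2l^3},\qquad a=\frac1{2l^9},\qquad W=\Delta l^3.$$
These values satisfy the conditions of Lemma 4. An episode consists of $2m$ stages of $W$ slots and has fresh draws $\nu_1,\dots,\nu_m$. The range of $C$ gives $l\le2(T/(\Delta C))^{1/14}$ and $2mW\le T$. The number $E$ of complete episodes therefore satisfies $T/(4\Delta l^7)\le E\le T/(2\Delta l^7)$.

Start from $b_t^1=b_t^2=(a+\gamma)\mathbf 1$. For each $k\le m$, subtract $\gamma\mathbf 1_{\nu_k}$ at both nodes in stage $k+1$. Then hide the sum of two sequences:

- The first equals $-a\mathbf 1_J$ in the first half of the episode and $a\mathbf 1_J$ in the second. Its partial sums have norm at most $Wam^{3/2}=\Delta/2$.
- For each $k\le m$, the second contains $-\gamma\mathbf 1_{\nu_k}$ in stage $k$ and $\gamma\mathbf 1_{\nu_k}$ in stage $k+1$. Its partial sums have norm at most $W\gamma=\Delta/2$.

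Lemma 3 applies, and all gradients have norm at most $8$ on $\mathcal X$. Through stage $k\le m$, the readouts reveal only $\nu_1,\dots,\nu_{k-1}$ from the current episode. The true average in that stage is $b_t=x^J+\gamma(\mathbf 1-\mathbf 1_{\nu_k})$. Soft thresholding gives $x_t^\star=x^J$, and
$$c_t(x)=\tfrac12\|x-x^J\|^2+\gamma\|x\|_1-\gamma\langle\mathbf 1-\mathbf 1_{\nu_k},x\rangle\ge\tfrac12\|x-x^J\|^2+\gamma x[\nu_k].$$

In the second half, the minimizer is $a(\mathbf 1+\mathbf 1_J)$, which also lies in the interior of $\mathcal X$. Hence $C_T\le4Ea\sqrt m\le T/(\Delta l^{14})\le C$. By Lemma 4,
$$\mathbb E\,\mathbf{Reg}_T\ge\frac{EmW\gamma a}2\ge\frac T{32\,l^{12}}\gtrsim T^{1/7}(\Delta C)^{6/7}.\qquad∎$$
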